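# THE TWO-THIRDS LAW FOR THE INFEASIBILITY OF SAMPLED GAUSSIAN *p*-EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a separable probabilistic constraint with $m$ rows is approximated with $N$ scenarios, the computed solution tends to miss the prescribed level $p=1-\varepsilon$. Distribution-free estimates of the shortfall cannot improve on the order $\sqrt{\varepsilon m/N}$. For Gaussian right-hand sides we show that, with probability $1-\delta$, the shortfall is $O\big(\varepsilon^{1/3}(m/N)^{2/3}+\sqrt{\varepsilon\log(4/\delta)/N}\big)$, with a universal constant and for every covariance matrix. The result holds for convex problems satisfying a mild nondegeneracy condition, when $p\ge0.8$ and $\varepsilon N$ exceeds a constant multiple of $m+\log(4/\delta)$. It also covers the convexified problem solved by dual methods. For independent standard normal components with equal costs, we find the exact constant in the first term as $m$ and $\varepsilon N/m$ tend to infinity.

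**Key words.** Probabilistic constraints, *p*-efficient points, Sample size, Ehrhard's inequality, Cube root asymptotics

**AMS subject classifications.** 90C15, 60E15, 62G20

## 1. Introduction.

Reliability requirements on demands, inflows or liabilities often take the separable form $\mathbb P[g(x)\ge\xi]\ge p$, with $\xi$ a random vector in $\mathbb R^m$. If $F$ is the distribution function of $\xi$, the requirement is that $g(x)$ belongs to the level set $\{F\ge p\}$, whose minimal elements are the *p-efficient points*. Dual methods access this set by minimizing linear functions over it. For continuous distributions, van Ackooij, Berge, de Oliveira and Sagastizábal [1] perform this minimization over
$$\mathcal Z_N:=\{v\in\mathbb R^m: F_N(v)\ge p\},$$
where $F_N$ is the empirical distribution function of $N$ independent scenarios.

The resulting solutions can be far from feasible. For the transportation problem PTP1, the infeasibility reported in [1] falls from 0.60 to 0.06 as $N$ grows from 50 to 2000. A square-root law would give a factor of about six, rather than ten. This prompts our question: *what is the true size of the infeasibility of an optimal sampled p-efficient point?*

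The available guarantees are of square-root type. Those in [13] and [1, Thm. 5.2] certify all sampled feasible points at once, and the stability theory in [9] uses the uniform distance between $F_N$ and $F$. The sampling-and-discarding bound [4] and the recent certificates for optimal discarding in [3] concern the solution only, but hold for every distribution. With $\varepsilon:=1-p$, neither kind of statement can give less than the order $\sqrt{\varepsilon m/N}$; see Proposition 5.5. A smaller margin is obtained in [16] for a special removal scheme, which does not solve the sampled problem to optimality.

We show that Gaussian problems behave better. Suppose that the problem is convex, that $p\ge0.8$, and that the nondegeneracy condition (2.2) holds. Sampling at an attainable level $p+\Delta$, with $\Delta\le\varepsilon/2$, then yields feasible solutions with probability $1-\delta$ once
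$$N\ge C\left(\frac{m\sqrt\varepsilon}{\Delta^{3/2}}+\frac{\varepsilon\log(4/\delta)}{\Delta^2}\right).\tag{1.1}$$
The dimension no longer multiplies $\Delta^{-2}$. The constant $C$ is universal, and the covariance may be singular. For independent standard normal components with equal costs, the first term is attained and we determine its constant.

The exponent $2/3$ is familiar from cube root asymptotics [12], minimum volume sets [15], and classification under a margin condition [14, 18]. There it follows from a curvature hypothesis, whose constant enters the estimates. Our main observation is that Gaussian orthants have the required curvature automatically, uniformly in the dimension and the covariance. Ehrhard's inequality [6] provides curvature with respect to the probability level. A lattice argument, in the spirit of [17], transfers it to all directions. The same argument gives small envelopes, which remove logarithmic factors as in [7].

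Section 2 fixes the setting and the probabilistic tools. The curvature estimate is proved in Section 3, and the bound (1.1) in Section 4. Section 5 computes the exact constant and shows that log-concavity cannot replace the Gaussian assumption. Section 6 compares the formula with the figures in [1].

As for notation, $P$ is the law of $\xi$ and $P_N$ the empirical measure. We let $O_v:=\{z:z\le v\}$, so that $F(v)=P(O_v)$. Componentwise maxima and minima are $v\vee w$ and $v\wedge w$. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $C$ denotes universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Finally, $\kappa:=\varepsilon N/m$ is the number of scenarios that may be discarded per row.

## 2. The sampled problem and preliminary concepts.

### 2.1. Standing conditions.

Except in Proposition 5.5, $\xi$ is Gaussian with positive variances, so $F$ is continuous and $F<1$. Singular covariances are allowed, which covers bilateral constraints through the vector $(\xi,-\xi)$. We always take $p\in[0.8,1)$.

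Let $c:\mathbb R^n\to\mathbb R$ be convex, $g:\mathbb R^n\to\mathbb R^m$ concave, and $X\subset\mathbb R^n$ convex and compact. Put
$$c^*(q):=\min\{c(x):x\in X,\ F(g(x))\ge q\},\tag{2.1}$$
with value $+\infty$ in case of infeasibility. We suppose that $c^*(p)<\infty$ and that
$$\text{if a minimizer of $c$ over $X$ satisfies $F(g(x))>p$, then it is the only minimizer.}\tag{2.2}$$
This holds, in particular, whenever the probabilistic constraint raises the optimal cost.

Ehrhard's inequality [6] states that, for a standard Gaussian measure $\gamma$, convex sets $A,B$ and $\lambda\in(0,1)$,
$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).$$
Since $\xi$ is an affine image of a standard Gaussian vector, $G:=\Phi^{-1}\circ F$ is concave. As $\Phi$ is increasing and concave on $[0,\infty)$, the function $F$ is concave on the convex set $\{F\ge1/2\}$.

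### 2.2. Primal and dual solutions.

We call $x\in X$ a *sampled solution* if
$$g(x)\in\operatorname{conv}\mathcal Z_N\quad\text{and}\quad c(x)\le\inf\{c(x'):x'\in X,\ g(x')\in\mathcal Z_N\}.\tag{2.3}$$
Minimizers of the nonconvex sampled problem satisfy (2.3). So do minimizers over $\operatorname{conv}\mathcal Z_N$. The latter are what the dual methods in [1] compute with an exact sampled oracle, because linear minimization does not distinguish a set from its convex hull.

### 2.3. An empirical process detour.

For a class $\mathcal A$ of sets or functions, let $\|P_N-P\|_{\mathcal A}$ be the largest absolute deviation over the class. Our classes are indexed by orthants and pose no measurability problems. We use three known inequalities.

**(E1)** [19, Lem. 3.4.2]. Suppose that $P(A)\le a$ for all $A\in\mathcal A$, and that $\mathcal A$ is covered by $\mathcal N(s)$ brackets $\{A:A'\subset A\subset A''\}$ with $P(A''\setminus A')\le s$. Then
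$$\mathbb E\|P_N-P\|_{\mathcal A}\le C\Big(\frac I{\sqrt N}+\frac{I^2}{aN}\Big),\qquad I:=\int_0^{\sqrt a}\sqrt{1+\log\mathcal N(y^2)}\,dy .$$

**(E2)** [5, Cor. 5.1], with the packing bound in [8]. Suppose that $\mathcal A$ has Vapnik–Chervonenkis (VC) dimension at most $m$. If its members have probability at most $a$ and lie in a common set of probability at most $b$, where $b\ge a$, then
$$\mathbb E\|P_N-P\|_{\mathcal A}\le C\Big(\sqrt{\frac{maL}N}+\frac{mL}N\Big),\qquad L:=1+\log(b/a).$$
The orthants $O_v$, intersected with any fixed set, have VC dimension at most $m$.

**(E3)** [2]. If the functions $f\in\mathcal A$ satisfy $|f|\le1$ and $Pf^2\le a$, then with probability at least $1-e^{-\ell}$,
$$\|P_N-P\|_{\mathcal A}\le C\big(\mathbb E\|P_N-P\|_{\mathcal A}+\sqrt{a\ell/N}+\ell/N\big).$$

For complements of orthants, no common envelope is needed.

LEMMA 2.1 (Complements of orthants). *Given a Borel set $B$ and $a>0$, let $\mathcal A$ consist of the sets $B\setminus O_v$ of probability at most $a$. Then $\mathbb E\|P_N-P\|_{\mathcal A}\le C(\sqrt{ma/N}+m/N)$.*

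*Proof.* Fix $s>0$ and a member $B\setminus O_v$. Starting from $B_1:=B$, do the following for $j=1,\dots,m$. The function $\pi_j(y):=P(B_j\cap\{z_j>y\})$ is continuous and nonincreasing. Let $k_j:=\lfloor m\pi_j(v_j)/s\rfloor$ and define, in $[-\infty,\infty]$,
$$y_j:=\sup\{y:\pi_j(y)\ge k_js/m\},\qquad y_j':=\sup\{y:\pi_j(y)\ge(k_j+1)s/m\}.$$
Then $y_j'\le v_j\le y_j$. Set $B_{j+1}:=B_j\cap\{z_j\le y_j\}$. We have
$$\bigcup_j\big(B_j\cap\{z_j>y_j\}\big)\subset B\setminus O_v\subset\bigcup_j\big(B_j\cap\{z_j>y_j'\}\big).$$
For the second inclusion, note that a point of $B$ outside the left union belongs to every $B_j$.

The left union is disjoint and has probability $(s/m)\sum_jk_j\le a$. The probability of the right union is larger by at most $s$. Both depend on $v$ only through $(k_1,\dots,k_m)$, so
$$\mathcal N(s)\le\binom{m+\lfloor ma/s\rfloor}{m}\le\big(e(1+a/s)\big)^m.$$
Hence $I\le C\sqrt{ma}$, and (E1) gives the result. □

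## 3. Link with Gaussian curvature.

A *reference pair* $(v^*,u)$ consists of a point with $p^*:=F(v^*)\in[p,p+\varepsilon/2]$ and a vector $u$ such that $u/\phi(G(v^*))$ is a supergradient of $G$ at $v^*$. Thus $v^*$ minimizes $\langle u,\cdot\rangle$ over $\{F\ge p^*\}$. The associated Lagrangian gap is
$$D(v):=\langle u,v-v^*\rangle-\big(F(v)-p^*\big).$$
We also put $q_0:=1-\frac54\varepsilon$, so that $q_0\ge3/4$. The first estimate controls only the change in probability level.

LEMMA 3.1 (Curvature in the level). *If $F(w)\ge p^*-\frac32\varepsilon$, then $D(w)\ge0$ and $|F(w)-p^*|\le25\sqrt{\varepsilon D(w)}$.*

*Proof.* Let $z^*:=\Phi^{-1}(p^*)$. The supergradient inequality gives $D(w)\ge H(F(w))$, where
$$H(q):=\phi(z^*)\big(\Phi^{-1}(q)-z^*\big)-(q-p^*).$$
We have $H(p^*)=H'(p^*)=0$ and $H''(q)=\phi(z^*)z/\phi(z)^2$ for $z=\Phi^{-1}(q)$. So $H''$ is nonnegative and increasing on $[1/2,1)$. This interval contains $F(w)$, because $\varepsilon\le1/5$.

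Let $z_0:=\Phi^{-1}(q_0)$, so that $2/3<z_0\le z^*$. Mills' inequalities $z\le\phi(z)/(1-\Phi(z))\le z+1/z$ give $\phi(z^*)\ge z_0\varepsilon/2$ and $\phi(z_0)\le5z_0\varepsilon$. Hence $H''\ge1/(50\varepsilon)$ on $[q_0,1)$, and
$$H(q)\ge\frac{(q-p^*)^2}{100\varepsilon}\qquad\text{for }q\ge p^*-\varepsilon/4 .$$
For $p^*-\frac32\varepsilon\le q\le p^*-\varepsilon/4$, convexity then yields $H(q)\ge(p^*-q)/400\ge(p^*-q)^2/(600\varepsilon)$. □

Two orthants can have equal probabilities and still be very different. For nested orthants this cannot happen, and the lattice operations reduce matters to the nested case. Define
$$\mathcal S_t:=\{v:F(v)\ge q_0,\ D(v)\le t\},\qquad r(t):=25\sqrt{\varepsilon t}.$$

THEOREM 3.2 (Dimension-free curvature). *For every reference pair, every $K\ge1$ and all $v,v^1,\dots,v^K\in\mathcal S_t$,*
$$P(O_{v^*}\setminus O_v)\le r(t)\qquad\text{and}\qquad P\Big(\bigcup_{i=1}^KO_{v^i}\setminus O_{v^*}\Big)\le r(t)\sqrt K .$$
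*In particular, $P(O_v\triangle O_{v^*})\le50\sqrt{\varepsilon D(v)}$ whenever $F(v)\ge q_0$.*

*Proof.* Since $O_v\cap O_w=O_{v\wedge w}$ and $O_v\cup O_w\subset O_{v\vee w}$, we have $F(v)+F(w)\le F(v\vee w)+F(v\wedge w)$. Therefore
$$D(v\vee w)+D(v\wedge w)\le D(v)+D(w).\tag{3.1}$$
If $v\in\mathcal S_t$ and $w\ge v^*$, then $F(v\wedge w)\ge p^*-(1-F(v))\ge p^*-\frac54\varepsilon$. Lemma 3.1 thus applies to both $v\wedge w$ and $v\vee w$, and both terms on the left of (3.1) are nonnegative.

Taking $w=v^*$ gives $D(v\wedge v^*)\le t$. By the lemma, $P(O_{v^*}\setminus O_v)=p^*-F(v\wedge v^*)\le r(t)$.

Next let $w^0:=v^*$ and $w^i:=w^{i-1}\vee v^i$. By (3.1), $D(w^i)\le D(w^{i-1})+t$, so $D(w^K)\le Kt$. The lemma gives $F(w^K)-p^*\le r(t)\sqrt K$. This proves the second bound, since $O_{w^K}$ contains $O_{v^*}$ and every $O_{v^i}$. □

## 4. Linking the sample size to the feasibility of solutions.

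### 4.1. Local fluctuations.

Fix a deterministic reference pair, and split the sampling error as
$$F_N(v)=F(v)+Z+R_N(v),\qquad Z:=F_N(v^*)-p^*.\tag{4.1}$$
The variable $Z$ is a centered binomial proportion, with variance at most $\varepsilon/N$. The dimension enters only through
$$R_N(v)=(P_N-P)(O_v\setminus O_{v^*})-(P_N-P)(O_{v^*}\setminus O_v).$$

LEMMA 4.1. *If $\kappa\ge1$ and $t\ge\varepsilon\kappa^{-2/3}$, then $\mathbb E\sup_{v\in\mathcal S_t}|R_N(v)|\le C\sqrt{m\,r(t)/N}$.*

*Proof.* Write $r=r(t)$. Since $r\ge\varepsilon\kappa^{-1/3}$,
$$\kappa^{1/3}m/N\le\sqrt{mr/N}.\tag{4.2}$$
The sets $O_{v^*}\setminus O_v$ are therefore handled by Theorem 3.2 and Lemma 2.1. It remains to consider $\mathcal A:=\{O_v\setminus O_{v^*}:v\in\mathcal S_t\}$.

Let $U_0:=\emptyset$. Given $U_K$, put $b_K:=\sup_{A\in\mathcal A}P(A\setminus U_K)$, and obtain $U_{K+1}$ by adjoining a member of $\mathcal A$ that adds probability at least $b_K/2$. The numbers $b_K$ are nonincreasing, so Theorem 3.2 gives
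$$Kb_K/2\le P(U_K)\le r\sqrt K,\qquad\text{whence}\qquad b_K\le2r/\sqrt K .$$

Let $k_0$ be the least nonnegative integer with $2^{k_0}r\ge\varepsilon$. Define $E_{-1}:=\emptyset$, $E_k:=U_{4^k}$ for $0\le k<k_0$, and $E_{k_0}:=\mathbb R^m\setminus O_{v^*}$. The disjoint shells $T_k:=E_k\setminus E_{k-1}$ cover every $A\in\mathcal A$, and
$$P(T_k)\le2^kr,\qquad P(A\cap T_k)\le4\cdot2^{-k}r .$$
Apply (E2) on each shell, with $a=4\cdot2^{-k}r$ and $b=4\cdot2^kr$:
$$\mathbb E\|P_N-P\|_{\mathcal A}\le C\sum_{k=0}^{k_0}\left(\sqrt{\frac{mr(k+1)}{2^kN}}+\frac{m(k+1)}N\right)\le C\sqrt{\frac{mr}N}+\frac{Cm(k_0+1)^2}N .$$
Since $k_0\le1+\frac13\log_2\kappa$, we have $(k_0+1)^2\le C\kappa^{1/3}$, and (4.2) completes the proof. □

LEMMA 4.2 (The gap absorbs the fluctuations). *Let $\ell\ge1$ and $\varepsilon N\ge C_0(m+\ell)$, where $C_0$ is a sufficiently large universal constant. Put $t_0:=\varepsilon^{1/3}((m+\ell)/N)^{2/3}$. With probability at least $1-2e^{-\ell}$, every $v\in\mathcal Z_N$ satisfies*
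$$F(v)\ge q_0\qquad\text{and}\qquad|R_N(v)|\le\tfrac12D(v)+Ct_0 .$$

*Proof.* Suppose that $v\in\mathcal Z_N$ and $F(v)<q_0$. Increase its components until $F(v)=q_0$. The complement of $O_v$ then has probability $\frac54\varepsilon$ and empirical probability at most $\varepsilon$. By Lemma 2.1 and (E3), outside an event of probability $e^{-\ell}$, all such complements have deviation at most $C\sqrt{\varepsilon(m+\ell)/N}<\varepsilon/4$. This proves the first assertion.

For $i\ge0$, apply Lemma 4.1 with $t=2^it_0$. Then apply (E3) with $a=2r(t)$, as allowed by Theorem 3.2, and with $\ell+i+1$ in place of $\ell$. Using $\sqrt{\varepsilon t_0}\,(m+\ell)/N=t_0^2$ and $(m+\ell)/N\le t_0$, we obtain
$$\sup_{v\in\mathcal S_{2^it_0}}|R_N(v)|\le C(i+2)2^{i/4}t_0\le(2^{i-2}+C)t_0$$
for all $i$ simultaneously, outside an event of probability $e^{-\ell}$. Given $v$ with $F(v)\ge q_0$, take the least $i$ such that $D(v)\le2^it_0$. Then $2^it_0\le2D(v)+t_0$, and the second assertion follows. □

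### 4.2. The two-thirds law.

THEOREM 4.3 (Infeasibility of sampled solutions). *Suppose the conditions in Section 2.1 hold. Let $\delta\in(0,1)$, $\ell:=\log(4/\delta)$ and $\varepsilon N\ge C_0(m+\ell)$. With probability at least $1-\delta$, every sampled solution $x$ satisfies*
$$F(g(x))\ge p-\Delta_N\quad\text{and}\quad c(x)\le c^*(p+\Delta_N),\qquad\Delta_N:=C\left[\varepsilon^{1/3}\Big(\frac mN\Big)^{2/3}+\sqrt{\frac{\varepsilon\ell}N}\right].$$

*Proof.* Let $\eta:=2\sqrt{\varepsilon\ell/N}$, so that $\eta\le\varepsilon/2$ and $\eta<\Delta_N$. We choose a deterministic point $x^*$ and a convex set $X'$ as follows.

- If $\max_XF\circ g\le p+\eta$, let $x^*$ attain this maximum and put $X':=X$.
- Otherwise, let $x^*$ solve (2.1) at level $p+\eta$ and put $X':=\{x\in X:c(x)\le c(x^*)\}$.

Let $v^*:=g(x^*)$, so that $F(v^*)\ge p$. By Bernstein's inequality, $|F_N(v^*)-F(v^*)|\le\eta$ with probability at least $1-2e^{-\ell}$. On this event all sampled solutions lie in $X'$, since in the second case $v^*\in\mathcal Z_N$. The cost bound follows, noting that $c^*(p+\Delta_N)=+\infty$ in the first case.

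Suppose that some $x'\in X'$ has $F(g(x'))>p+\eta$. We are then in the second case, and $x'$ solves (2.1) at level $p+\eta$ with an inactive constraint. So $x'$ is a local, hence global, minimizer of $c$ over $X$. By (2.2), $X'=\{x'\}$, and the theorem holds.

We may thus assume that $x^*$ maximizes $F\circ g$ over $X'$, with value $p^*\in[p,p+\eta]$. Then $v^*$ maximizes $G$ over the convex set $\{v:v\le g(x)\text{ for some }x\in X'\}$. The concave function $G$ is finite near $v^*$, so the optimality condition provides a reference pair $(v^*,u)$ with
$$\langle u,g(x)-v^*\rangle\le0\qquad\text{for all }x\in X'.\tag{4.3}$$

Intersect our event with the one in Lemma 4.2. The total failure probability is at most $4e^{-\ell}=\delta$. For $v\in\mathcal Z_N$, (4.1) gives
$$p\le F(v)+\eta+\tfrac12\big[\langle u,v-v^*\rangle-F(v)+p+\eta\big]+Ct_0,$$
that is,
$$p-F(v)\le\langle u,v-v^*\rangle+3\eta+Ct_0.\tag{4.4}$$
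The set $\mathcal Z_N$ lies in the convex set $\{F\ge q_0\}$, on which $F$ is concave. Hence (4.4) extends to $\operatorname{conv}\mathcal Z_N$. Take $v=g(x)$, and use (4.3) together with $t_0\le\varepsilon^{1/3}(m/N)^{2/3}+\sqrt{\varepsilon\ell/N}$. □

COROLLARY 4.4 (Sample size). *Under the conditions in Section 2.1, let $0<\Delta\le\varepsilon/2$ and $c^*(p+\Delta)<\infty$. If $N$ satisfies (1.1), then with probability at least $1-\delta$ every sampled solution at level $p+\Delta$ is feasible at level $p$ and costs at most $c^*(p+2\Delta)$.*

*Proof.* Apply Theorem 4.3 at level $p+\Delta$, whose risk lies in $[\varepsilon/2,\varepsilon]$. For a large enough constant, (1.1) implies both the hypothesis on $N$ and $\Delta_N\le\Delta$. □

*Remark 4.5 (Inexact solutions).* Optimality was used only to place $x$ in $X'$. Fix any $\eta\in[2\sqrt{\varepsilon\ell/N},\varepsilon/2]$ before sampling. The same proof bounds by $3\eta+Ct_0$ the infeasibility of all $x\in X$ with $g(x)\in\operatorname{conv}\mathcal Z_N$ and $c(x)\le c^*(p+\eta)$. This version is suited to the inexact oracles of [1].

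## 5. Sharpness of the estimate.

In this section we consider any sequence of triples $(m,N,p)$ such that
$$p\in[0.8,1),\qquad m\to\infty,\qquad\kappa=\varepsilon N/m\to\infty .\tag{5.1}$$
We let $\hat v$ minimize $\sum_jv_j$ over $\mathcal Z_N$. This is the sampled oracle of [1] with equal multipliers. It corresponds to $g(x)=x$ and $c(x)=\sum_jx_j$, with $X$ a box large enough to contain the sample with probability tending to one.

### 5.1. The exact constant.

Let $\xi$ be standard normal in $\mathbb R^m$. For a two-sided standard Brownian motion $W$, define
$$\mu:=\mathbb E\max_{s\in\mathbb R}\big[W(s)-s^2/2\big]=0.99619\ldots;$$
the numerical value is from [11]. The relevant scales are
$$\theta:=\frac{\log(1/p)}m,\qquad h:=\Big(\frac{\theta^2}{pN}\Big)^{1/3},\qquad\tau:=\sqrt{\frac{ph}N}=\frac{ph^2}\theta,\qquad t:=m\tau=\Big(p\log\frac1p\Big)^{1/3}\Big(\frac mN\Big)^{2/3}.$$
They satisfy $\theta\to0$ and
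$$h/\theta\asymp\tau/h\asymp\kappa^{-1/3},\qquad Nh\asymp\kappa^{2/3},\qquad N\tau\asymp\kappa^{1/3},\qquad mh\asymp\varepsilon\kappa^{-1/3}.\tag{5.2}$$

Let $\omega(y):=\Phi^{-1}(e^{-y})$, and parametrize $v$ by $v_j=\omega(\theta+hs_j)$, with $s_j>-\theta/h$. Then $F(v)=pe^{-Y}$, where $Y:=h\sum_js_j$. The reference pair is the point $v^*$ given by $s=0$, with $u=\nabla F(v^*)$. All components of $u$ equal $-p/\omega'(\theta)$. Define $\psi$ by
$$\tau\psi(s):=u_1\big(\omega(\theta+hs)-\omega(\theta)\big)+phs .$$
With this notation,
$$D(v)=Q(v)-p\,(e^{-Y}-1+Y),\qquad Q(v):=\tau\sum_j\psi(s_j).\tag{5.3}$$

The function $\omega$ is convex, being the inverse of the decreasing convex function $-\log\Phi$. So $\psi$ is convex, with $\psi(0)=\psi'(0)=0$ and $\psi''(s)=-\theta\omega''(\theta+hs)/\omega'(\theta)$. As $y\downarrow0$, direct differentiation and Mills' inequalities give
$$\omega(y)\sim\sqrt{2\log(1/y)},\qquad\omega'(y)\sim-\frac1{y\,\omega(y)},\qquad\omega''(y)\sim\frac1{y^2\omega(y)}.$$
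Hence $\psi''\to1$ locally uniformly. Consequently,
$$\psi(s)\to s^2/2\text{ locally uniformly, and eventually }\psi(s)\ge(|s|-1)/2\text{ for all }s.\tag{5.4}$$

Let $v^{(j)}(s)$ be $v^*$ with its $j$th component replaced by $\omega(\theta+hs)$, and put $W_j(s):=R_N(v^{(j)}(s))/\tau$. We first study these one-dimensional processes, and then show that they add up.

LEMMA 5.1 (Single components). *Under (5.1), the following holds.*

*(i) For each $\beta>0$, $\ \frac1m\sum_j\sup_s[W_j(s)-\beta\psi(s)]\le\beta^{-1/3}\mu+o_{\mathbb P}(1)$.*

*(ii) Fix $\alpha\in(0,1)$ and let $m':=\lfloor(1-\alpha)m\rfloor$. There are random $s_1,\dots,s_{m'}$, bounded in terms of $\alpha$, with $\frac1m\sum_{j\le m'}s_j=o_{\mathbb P}(1)$ and the following property. If $s_j:=\sigma$ for $j>m'$, then uniformly in $|\sigma|\le1$,*
$$\frac1m\sum_{j=1}^m[W_j(s_j)-\psi(s_j)]\ge\mu-C\alpha-o_{\mathbb P}(1).$$

*Proof.* On each side of zero, $\tau W_j$ is, up to sign, the deviation $P_N-P$ along a chain of nested sets. These have probability $p|1-e^{-hs}|\le h|s|$. For bounded $s$, this probability is $(1+o(1))ph|s|$, and sets from different chains overlap in probability $O(h^2)$. As $h\to0$ and $Nh\to\infty$, the functional central limit theorem [19, Thm. 2.11.22] shows that $(W_1,W_2)$ converges in law, on compact intervals, to two independent copies of $W$.

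By symmetrization and Doob's inequality, the fourth moment of the largest value of $N|P_N-P|$ on a chain of probability at most $a$ is bounded by $C(N^2a^2+Na)$. Thus
$$\mathbb E\sup_{|s|\le S}W_j(s)^4\le CS^2\qquad(S\ge1).\tag{5.5}$$

Consider a functional of $(W_j,\psi)$ on a compact interval that is almost surely continuous at the limit and grows at most linearly in $\sup|W_j|$. Its values for different $j$ are exchangeable, bounded in $L^4$, and asymptotically pairwise independent. By Chebyshev's inequality, their average over a growing deterministic set of indices converges in probability to the mean of the limit.

For (i), apply this observation to the supremum over $|s|\le S$. Its limiting mean is at most $\beta^{-1/3}\mu$, by Brownian scaling. For $S\ge2$, split $|s|\ge S$ into dyadic ranges. Using (5.4), (5.5) and $(y-a)_+\le y^4/a^3$ gives
$$\mathbb E\sup_{|s|\ge S}[W_j(s)-\beta\psi(s)]_+\le\sum_{i\ge0}\frac{C(2^iS)^2}{(\beta2^iS)^3}\le\frac C{\beta^3S}.$$
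Markov's inequality and $S\to\infty$ prove (i).

For (ii), choose a finite symmetric set $\Gamma\subset\mathbb R$ with $\mathbb E\max_\Gamma[W(s)-s^2/2]\ge\mu-\alpha$. For $j\le m'$, let $s_j$ be the least maximizer of $W_j-\psi$ on $\Gamma$. The limiting maximizer is almost surely unique, and has mean zero by symmetry. It remains to apply the averaging observation to $s_j$, to the maxima, and to $\sup_{|s|\le1}(|W_j|+\psi)$ for $j>m'$. □

LEMMA 5.2 (Additivity). *Under (5.1), for each fixed $A\ge1$,*
$$\sup\Big\{\big|R_N(v)-\tau\textstyle\sum_jW_j(s_j)\big|:\ \sum_j|s_j|\le Am\Big\}=o_{\mathbb P}(t).$$

*Proof.* The difference equals $(P_N-P)\rho_v$, where
$$\rho_v:=\mathbb 1_{O_v}-\mathbb 1_{O_{v^*}}-\sum_j\big(\mathbb 1_{O_{v^{(j)}(s_j)}}-\mathbb 1_{O_{v^*}}\big).$$
Let $\nu(z)$ count the indices $j$ for which exactly one of $z_j\le v_j$ and $z_j\le v_j^*$ holds. Then $\rho_v=0$ where $\nu\le1$, and $|\rho_v|\le\nu+1$ everywhere.

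The variable $\nu(\xi)$ is a sum of independent Bernoulli variables, with mean at most $Amh$, which tends to zero. Hence $\mathbb P[\nu(\xi)=k]\le(Amh)^k/k!$, and $P(\rho_v^2e^{|\rho_v|})\le C(Amh)^2$. For fixed $v$, Bernstein's inequality gives, with probability at least $1-2e^{-\ell}$,
$$|(P_N-P)\rho_v|\le C\big(Amh\sqrt{\ell/N}+\ell/N\big).\tag{5.6}$$

Cut each $s_j$-axis at the multiples of $1/(Nh)$. Each piece corresponds to an interval of values of $\xi_j$ with probability at most $1/N$. The number of product cells meeting $\{\sum_j|s_j|\le Am\}$ is at most $(2e(1+ANh))^m$, which is eventually less than $\kappa^m$.

For a given cell, let $\chi(z)$ count the components of $z$ lying in the corresponding intervals. Any two points $v,v'$ of the cell satisfy $|\rho_v-\rho_{v'}|\le2\chi$. Moreover, $P\chi\le m/N$, and $NP_N\chi$ is a sum of independent Bernoulli variables with mean at most $m$. It therefore exceeds $2m+\ell$ with probability at most $e^{-\ell}$.

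Take $\ell=2m\log\kappa$, use (5.6) at one admissible point per cell, and apply a union bound. With probability tending to one, the supremum divided by $t$ is at most
$$C\Big(A\sqrt{mh\log\kappa}+\frac{\log\kappa}{N\tau}\Big).$$
This tends to zero by (5.2). □

THEOREM 5.3 (Exact infeasibility). *Let $\xi$ be standard normal and suppose (5.1) holds. With $Z=F_N(v^*)-p$, which has mean zero and variance $p\varepsilon/N$,*
$$p-F(\hat v)=Z+\Big(\frac43\mu+o_{\mathbb P}(1)\Big)\Big(p\log\frac1p\Big)^{1/3}\Big(\frac mN\Big)^{2/3}.\tag{5.7}$$
*Furthermore, $\langle u,v^*-\hat v\rangle=Z+(\mu+o_{\mathbb P}(1))\,t$.*

*Proof.* Let $J:=R_N-D$ and $p_N:=\lceil pN\rceil/N$. By (4.1),
$$F_N(v)=p+Z+\langle u,v-v^*\rangle+J(v).\tag{5.8}$$
Almost surely all sampled numbers are distinct. Then $F_N(\hat v)=p_N$, since otherwise $\hat v_1$ could be lowered. By (5.8), $\hat v$ maximizes $J$ among the points with $F_N=p_N$.

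*Lower bound for $J(\hat v)$.* Fix $\alpha$, and let $v(\sigma)$ be the point with the parameters of Lemma 5.1(ii). Lemma 5.2 and (5.5) give $R_N(v(\sigma))=O_{\mathbb P}(t)$, uniformly in $|\sigma|\le1$. By (5.2), the quantities $t$, $Z$ and $1/N$ are all $o_{\mathbb P}(mh)$. Therefore
$$F_N(v(\sigma))-p_N=-p\,mh\,\big(\alpha\sigma+o_{\mathbb P}(1)\big).$$
With probability tending to one, the left-hand side changes sign on $[-1,1]$. It is a multiple of $1/N$ and moves by jumps of size $1/N$, so it vanishes at some $\sigma$. At that point use $D\le Q$, Lemma 5.2 and Lemma 5.1(ii). Since $\alpha$ is arbitrary,
$$J(\hat v)\ge(\mu-o_{\mathbb P}(1))\,t.\tag{5.9}$$

*Localization.* Apply Lemma 4.2 with $\ell=m$, so that $t_0\le Ct$. It gives $J(\hat v)\le-\frac12D(\hat v)+Ct$. Together with (5.9), this shows that $D(\hat v)\le Ct$ and $|R_N(\hat v)|\le Ct$ with probability tending to one. From (4.1),
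$$p-F(\hat v)=Z+R_N(\hat v)+O(1/N).\tag{5.10}$$
Thus, at $\hat v$, we have $Y^2=O_{\mathbb P}(\varepsilon/N+t^2)=o_{\mathbb P}(t)$, and (5.3) gives $Q(\hat v)=D(\hat v)+o_{\mathbb P}(t)$. By (5.4), the parameters of $\hat v$ satisfy $\sum_j|s_j|\le m+2Q(\hat v)/\tau\le Cm$ with probability tending to one. So Lemma 5.2 applies at $\hat v$.

*Identification of the limit.* Write $\hat R:=R_N(\hat v)/t$ and $\hat Q:=Q(\hat v)/t$. By (5.9) and Lemma 5.1(i), for each $\beta>0$,
$$\hat R-\hat Q\ge\mu-o_{\mathbb P}(1),\qquad\hat R-\beta\hat Q\le\beta^{-1/3}\mu+o_{\mathbb P}(1).$$
The choice $\beta=1$ gives $\hat R-\hat Q\to\mu$. Subtracting the two inequalities gives
$$(1-\beta)\hat Q\le(\beta^{-1/3}-1)\mu+o_{\mathbb P}(1).$$
Letting $\beta$ approach one from each side yields $\hat Q\to\mu/3$, and hence $\hat R\to4\mu/3$. The two assertions follow from (5.10) and (5.8). □

The ratio $1/3$ mirrors a known identity between the maximum of Brownian motion with parabolic drift and its location; see [10]. Here it means that only three quarters of the systematic loss in reliability is converted into lower cost. The theorem also gives a sharp threshold for the sample size.

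COROLLARY 5.4 (Threshold). *Let $\xi$ be standard normal and $p\in[0.8,1)$. Compute $\hat v$ at level $p+\Delta$, where $\Delta/\varepsilon\to0$ and $m^2\Delta/\varepsilon\to\infty$. Put*
$$N^*:=\Big(\frac43\mu\Big)^{3/2}\,\frac{m\sqrt{p\log(1/p)}}{\Delta^{3/2}},\qquad\Big(\frac43\mu\Big)^{3/2}\approx1.53,$$
*and suppose $N/N^*$ has a finite positive limit. Then $\mathbb P[F(\hat v)\ge p]$ tends to one if the limit exceeds one, and to zero if it is less than one.*

*Proof.* We have $m\to\infty$, $\kappa\to\infty$ and $\sqrt{\varepsilon/N}=o(\Delta)$. Theorem 5.3 at level $p+\Delta$ gives $p+\Delta-F(\hat v)=\big((N^*/N)^{2/3}+o_{\mathbb P}(1)\big)\Delta$. □

### 5.2. Where the square root remains.

An elementary construction delimits the scope of Theorem 4.3.

PROPOSITION 5.5. *Let $\xi$ have independent components with continuous distribution functions $F_j$, and suppose (5.1) holds. With probability tending to one, some $v\in\mathcal Z_N$ satisfies $p-F(v)\ge\frac1{20}\sqrt{\varepsilon m/N}$. If the variables $-\xi_j$ are standard exponential, the inequality holds for $\hat v$ itself.*

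*Proof.* Split the budget $k:=\lfloor\varepsilon N\rfloor$ into $\lfloor m/5\rfloor$ nearly equal batches. Eventually each has size at least $\kappa$. Examine the components in order, and suppose that on reaching component $j$ there are $N'$ retained scenarios and the next batch has size $b$.

Given the earlier components, the retained values of $-\log F_j(\xi_j)$ are independent standard exponentials. Their $b$th smallest value $T$ has the law of $\sum_{i=0}^{b-1}e_i/(N'-i)$, with independent standard exponentials $e_i$. By the central limit theorem, $T$ exceeds its conditional mean by $\sqrt b/(2N)$ with probability eventually at least $1/4$. When this happens, put $v_j$ just below the $b$th largest retained value, which discards $b$ scenarios. Otherwise, or if no batch remains, let $v_j$ be the sample maximum.

With probability tending to one all batches are used. Then $v\in\mathcal Z_N$ and
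$$-\log F(v)\ge\sum_{i=0}^{k-1}\frac1{N-i}+\Big\lfloor\frac m5\Big\rfloor\frac{\sqrt\kappa}{2N}\ge\log\frac1p+\Big(\frac1{10}-o(1)\Big)\sqrt{\frac{\varepsilon m}N}.$$
This proves the first assertion. In the exponential case, $v\le0$, $\hat v\le0$, and $F(w)=\exp\sum_jw_j$ for $w\le0$. Hence $F(\hat v)\le F(v)$. □

So, even for Gaussian data, Theorem 4.3 cannot be derived by certifying all of $\mathcal Z_N$. Condition (2.2) cannot simply be dropped, because a constant cost makes every sampled feasible point optimal. Finally, the exponential example has a log-concave density, so the generalized concavity assumed in [1] is not enough for the two-thirds law.

## 6. Comparison with reported results.

Table 6.1 reproduces the infeasibility given in the appendix of [1] for the solver PAL on problem PTP1, where $m=50$ and $p=0.9$. We read these entries as $p$ minus the attained probability. For these parameters the systematic term in (5.7) is $0.606\,(m/N)^{2/3}$, with no fitted quantity.

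TABLE 6.1. *Reported infeasibility and formula (5.7).*

| $N$ | 50 | 100 | 250 | 500 | 1000 | 2000 |
|---|---|---|---|---|---|---|
| Reported in [1] | 0.60 | 0.40 | 0.23 | 0.14 | 0.09 | 0.06 |
| Systematic term | 0.61 | 0.38 | 0.21 | 0.13 | 0.08 | 0.05 |
| Standard deviation of $Z$ | 0.04 | 0.03 | 0.02 | 0.01 | 0.01 | 0.01 |

The discrepancies are comparable to the noise $Z$. This agreement is only an illustration, since PTP1 is not the symmetric model of Theorem 5.3 and $\kappa$ does not exceed 4 in these runs. The reservoir and cash-matching instances in [1] show smaller infeasibility than the formula, which the upper bound in Theorem 4.3 allows.

## Concluding Remarks.

For nondegenerate convex problems with a Gaussian right-hand side and $p\ge0.8$, the dimension enters our bound on the infeasibility only through $\varepsilon^{1/3}(m/N)^{2/3}$, and this term is attained. The universal constants in Theorem 4.3 were not made explicit, so that result gives the order of the sample size rather than a numerical certificate. The exact constant was obtained only for independent components with equal costs. We leave open whether that model is asymptotically the worst among Gaussian problems, and whether a version of Lemma 3.1 holds for Student distributions.
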